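# When Regularized Models Transfer Better: A Necessary and Sufficient Condition for Absolute Domain Transferability

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized and adversarially trained models often transfer better than standard ones, although they fit the source task worse. Xu et al. (2022) attributed this to regularization, on the evidence of an upper bound on the gap between target and source loss. We determine when regularization lowers the fine-tuned target loss itself, measured over a family of target tasks.

We first prove that a quadratic penalty on the features, such as Jacobian regularization, yields a model that transfers at least as well as the exact source labels, provided its last layer keeps full rank. This holds for every source task and every regularization strength, and the guarantee improves as the source fit gets worse. For the squared loss and an orthogonal last layer, the improvement is monotone in the strength. We then characterize all convex regularizers of a linear layer that never hurt transfer. In particular, an adversarial penalty has this property if and only if its threat set is an ellipsoid.

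## 1 Introduction

A pretrained model is useful to the extent that its features support new tasks once the last layer is refitted. Source accuracy is an unreliable guide to this ability. Adversarially trained networks lose source accuracy and yet transfer better (Salman et al., 2020; Utrera et al., 2021). Losses that separate the source classes more sharply give features that transfer worse (Kornblith et al., 2021).

Xu et al. (2022) proposed that regularization, rather than robustness, is the cause. They showed that shrinking the class of feature extractors lowers an upper bound on the *relative* transferability loss, which is the target loss minus the source loss. This leaves the central claim open. An upper bound can fall while the loss rises, and the relative loss can fall merely because the source loss grows. The bound also treats all regularizers alike. We therefore ask: *Does regularization lower the fine-tuned target loss itself? Exactly which regularizers can be relied on not to raise it?*

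No method can help every target: of two distinct feature spaces of equal dimension, each contains a target that the other misses. We therefore measure the loss over a family of targets. Our baseline is the span of the source labels, which is all that remains of the features under neural collapse (Papyan et al., 2020). Against this baseline, the first question has a positive answer for quadratic penalties. The second has an exact answer, and it shows that "adversarial training is a regularizer" does not by itself explain better transfer.

**Technical contributions.**

- We prove that quadratic feature penalties never hurt transfer, under the squared loss or cross-entropy, unless the last layer loses rank. The gain is expressed through how much the model underfits the source (Theorem 2.3).
- We prove that, for the squared loss and an orthogonal last layer, the actual target loss is monotone in the regularization strength (Theorem 2.4). A further bound allows rank loss, finite source samples and a shifted input distribution (Theorem 2.5).
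- Our main result is a necessary and sufficient condition for a convex regularizer never to hurt a given target family (Theorem 3.2). Among $\ell_p$ adversarial penalties, only $p=2$ qualifies (Corollary 3.3). With $K$ source tasks, the $\ell_1$ penalty can multiply the target loss by $K/8$ (Proposition 2.2).

**Related Work.** Guarantees for representation transfer usually assume a shared true representation and diverse source tasks (Tripuraneni et al., 2020; Du et al., 2021). Within that framework, Deng et al. (2021) show that adversarial training improves the estimation of a linear representation when the tasks are sparse or have unequal signal strengths. Li et al. (2024) optimize a linear representation directly for average or worst-case downstream risk. Hedges (2025) and Shabanzadeh et al. (2026) study how to tune source regularization for transfer in ridge regression. We assume no shared representation, and we know of no earlier characterization of the regularizers that never hurt transfer.

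Several of our tools are classical.

- The monotonicity proof is the Rayleigh quotient argument behind subspace iteration (Parlett, 1998). Mobahi et al. (2020) take a related view of self-distillation.
- The limiting bound in Theorem 2.4 is the optimal recovery bound of Golomb and Weinberger (1959).
- Orthogonality of residuals to test functions is known as multiaccuracy (Hébert-Johnson et al., 2018).
- The spare-unit argument in Theorem 2.5 is standard (Haeffele and Vidal, 2017).

Closest in form to Theorem 3.2 are the characterizations of regularizers that admit a representer theorem (Argyriou et al., 2009; Dinuzzo and Schölkopf, 2012), whose rotation argument we adapt in one step. Those works start from an inner product, whereas here its existence is a conclusion.

## 2 Sufficient Conditions for Absolute Domain Transferability

This section shows that quadratic regularization helps. The proofs are in Appendix A.

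**Notations.** Inputs follow a distribution $\mathcal D$. All heads have a free intercept, so we work in $L^2(\mathcal D)$ modulo constants and write $\langle u,v\rangle=\mathrm{Cov}(u,v)$ and $\|u\|^2=\mathrm{Var}(u)$. The Euclidean norm is $|\cdot|$. The source labels are square-integrable functions $y=(y_1,\dots,y_K)$ of the input. Their span is $V_0$, and $P_0$ is the orthogonal projection onto it.

Features belong to a separable Hilbert space $\mathcal H$ of functions with inner product $\mathcal E(\cdot,\cdot)$, and $\mathcal E(t)=\mathcal E(t,t)$ is the penalty. We assume that $\|t\|^2\le c\,\mathcal E(t)$ for some finite $c$. Subject to this assumption, examples include:

- weight decay on a linear layer above any backbone, or on a kernel model;
- Jacobian regularization of unrestricted nonlinear features, $\mathcal E(t)=\mathbb E|\nabla t(x)|^2$;
- consistency under an augmentation $x\mapsto x_\star$, with $\mathcal E(t)=\mathbb E(t(x_\star)-t(x))^2$.

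For vector-valued $f$, we read $\langle f,t\rangle$ and $\mathcal E(f,t)$ as vectors and put $\mathcal E(f)=\sum_i\mathcal E(f_i)$.

**Definition 2.1 (Absolute Transferability Loss).** If the features span $V$, the fine-tuned loss on a target $t$ is $\ell(t;V)=\min_{v\in V}\|t-v\|^2$. For a family $\mathcal T$ of targets, put
$$\Gamma_{\mathcal T}(V)=\sup_{t\in\mathcal T}\ell(t;V).$$
We drop the subscript when $\mathcal T=\{t:\mathcal E(t)\le1\}$. The average loss is $\bar\Gamma(V)=\sum_i\ell(e_i;V)\in[0,\infty]$, where $(e_i)$ is an orthonormal basis of $\mathcal H$.

Thus $\bar\Gamma$ is the expected loss on a target with independent standard Gaussian coefficients. Neither quantity subtracts the source loss.

### 2.1 Two Toy Examples: Motivation and Intuition

**Regularization can help greatly.** Let $x\sim N(0,\mathrm{diag}(1,\eta^2))$ with $\eta$ small, and let $y=(x_1+x_2/\eta)/\sqrt2$. Take linear functions with $\mathcal E(z^\top x)=|z|^2$. Ridge regression with strength $\lambda$ returns a multiple of $x_1+\beta x_2/\eta$, where $\beta=\eta^2(1+\lambda)/(\eta^2+\lambda)$. Hence
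$$\Gamma=\frac{\beta^2+\eta^2}{\beta^2+1},$$
which decreases from about $1/2$ to about $\eta^2$ as $\lambda$ grows.

**Regularization can also hurt greatly.** Consider the adversarial penalty
$$\Omega(Z)=\max_{\|\delta\|_1\le1}|Z^\top\delta|^2$$
on a linear model $Z^\top x$. The targets it should favor are those that resist the same attack, namely $\mathcal T=\{z^\top x:\|z\|_\infty\le1\}$.

**Proposition 2.2.** *Let $K\ge2$, let $(x_0,\dots,x_K)$ be standard Gaussian, and let $y_j=x_j+x_0/K$. Let $V$ be spanned by the outputs of the minimizer of $\mathbb E|Z^\top x-y|^2+\lambda\Omega(Z)$. If $m=1+\lambda/K$ lies in $[1,\sqrt K]$, then $\dim V=K$ and*
$$\Gamma_{\mathcal T}(V)=\frac{(1+m)^2}{1+m^2/K}.$$
*This increases strictly with $\lambda$, from below $4$ to above $(K+1)/2$.*

The largest variance of a target in $\mathcal T$ is $K+1$. For large $K$, the penalty therefore turns nearly perfect transfer into the loss of half the variance. Shrinking the function class is not enough, and the geometry of the penalty matters.

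### 2.2 Upper Bound of the Absolute Transferability Loss

We train features $f\in\mathcal H^k$, a head $W\in\mathbb R^{K\times k}$ and an intercept $b$ on the objective
$$\mathbb E\,\mathrm{loss}(Wf(x)+b,\,y(x))+\frac\lambda2\mathcal E(f)+\frac\mu2\|W\|_F^2,\qquad\lambda>0.\tag{1}$$
The head is either *trained*, with $\mu>0$, or *orthogonal*, meaning fixed with $WW^\top=I$. These options model the two last-layer schemes in the experiments of Xu et al. We allow two losses.

- For the squared loss $\frac12|Wf+b-y|^2$, the prediction is $p=Wf+b$. We call $W$ *nondegenerate* if $W^\top$ is injective.
- For cross-entropy with one-hot labels, the prediction is $p=\mathrm{softmax}(Wf+b)$. We call $W$ *nondegenerate* if $W^\top$ is injective on vectors whose coordinates sum to zero.

An orthogonal head is always nondegenerate. The fine-tuned head reads $V=\mathrm{span}(f,p)$. For the squared loss this is just the span of the features. For cross-entropy it also contains the predicted probabilities.

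**Theorem 2.3.** *Consider any stationary point of (1) with a nondegenerate head. Then $\mathrm{Cov}(p)\preceq\mathrm{Cov}(y)$. Let $\theta\in(0,1]$ satisfy $\mathrm{Cov}(p)\preceq\theta\,\mathrm{Cov}(y)$. For $t\in\mathcal H$, let $t'$ be its $\mathcal E$-orthogonal projection onto the complement of $\mathrm{span}(f)$. Then $\mathcal E(t')\le\mathcal E(t)$ and*
$$\ell(t;V)\le\ell(t';V_0)-\Big(\frac1\theta-1\Big)\|P_0t'\|^2.\tag{2}$$
*In particular, $\Gamma(V)\le\Gamma(V_0)$ and $\bar\Gamma(V)\le\bar\Gamma(V_0)$.*

**Interpretation:** However poor its source accuracy, the regularized model transfers at least as well as a model that outputs the labels perfectly and retains nothing else. The number $\theta$ measures how much label variance the predictions keep. Inequality (2) multiplies the variance explained by the labels by $1/\theta$, so underfitting is what produces the gain. The inequality is tight: for the squared loss with $k=K=1$ and $\theta=\|p\|^2/\|y\|^2>0$, it is an equality for every target.

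With an orthogonal head, we can compare any two strengths.

**Theorem 2.4.** *For the squared loss and an orthogonal head, let $V_\lambda$ be the feature span of the minimizer of (1), with $V_0$ as above. Then $\Gamma(V_\lambda)$ and $\bar\Gamma(V_\lambda)$ are nonincreasing in $\lambda\in[0,\infty)$. Moreover,*
$$\lim_{\lambda\to\infty}\Gamma(V_\lambda)\le r^2:=\sup\{\|t\|^2:\ \mathcal E(t)\le1,\ \langle y,t\rangle=0\}.$$

**Interpretation:** This is the monotone relation that Xu et al. anticipated, now for the fine-tuned loss itself. It also identifies what regularization changes. Without it, the labels must *approximate* the targets. With it, they need only *detect* them, in the sense that no large target is uncorrelated with every label.

Detection is much weaker than approximation. Let $\mathcal D$ be uniform on $N$ points, and let the $K<N$ labels be independent Gaussian noise. On average, $V_0$ explains only a fraction $K/(N-1)$ of a fixed target's variance. Yet a random subspace of codimension $K$ cuts a set of Gaussian width $w$ in expected diameter $O(w/\sqrt K)$ (Vershynin, 2018, Theorem 9.4.2). Here $w^2\le\bar\Gamma(\{0\})$, so $\mathbb E\,r=O\big(\sqrt{\bar\Gamma(\{0\})/K}\big)$.

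### 2.3 Generalization Upper Bound under Weight Decay

A trained head can lose rank, and source and target inputs can differ. The next result allows both. Let $\|t\|_T^2$ be the variance under a target input distribution, and define $\ell_T$ accordingly. The source distribution may be the empirical distribution of a training set.

**Theorem 2.5.** *Use the squared loss, a trained head and width $k>K$. Suppose that $\mathrm{Cov}(y)\preceq I$ and that, for some $\kappa,\rho\ge0$,*
$$\max\{\|u\|^2,\|u\|_T^2\}\le\kappa\,|\langle y,u\rangle|^2+\rho^2\mathcal E(u)\qquad\text{for all }u\in\mathcal H.\tag{3}$$
*If $\lambda\mu\ge2\rho^2$, then every local minimizer of (1) satisfies*
$$\ell_T(t;\mathrm{span}(f))\le2(\kappa\lambda\mu+\rho^2)\,\mathcal E(t)\qquad\text{for all }t\in\mathcal H.$$

**Interpretation:** Condition (3) is a quantitative form of detection. The theorem asks for *enough* regularization, and this requirement cannot be dropped. The first toy example satisfies (3) with $\kappa=4$ and $\rho^2=3\eta^2$. Choosing $\lambda\mu=6\eta^2$ gives $\Gamma\le54\eta^2$, whereas $\Gamma(V_0)>1/2$.

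## 3 When Can a Regularizer Be Trusted Not to Hurt?

We now determine what separates the two toy examples.

**General settings.** The model is $Z^\top x$ with $Z\in\mathbb R^{n\times K}$. The input $x\in\mathbb R^n$ may be the output of any fixed backbone and has covariance $\Sigma\succ0$. The source labels are $Z_0^\top x$. A *regularizer* is a convex function $\Omega:\mathbb R^{n\times K}\to\mathbb R$ with bounded sublevel sets, and training returns
$$Z_\lambda=\arg\min_Z\ \tfrac12\,\mathrm{tr}\big[(Z-Z_0)^\top\Sigma(Z-Z_0)\big]+\lambda\Omega(Z).$$
Targets are linear functions whose coefficients lie in an origin-symmetric convex body $\mathcal T$. Symmetry and convexity cost nothing, since passing to the symmetric convex hull does not change
$$\Gamma_{\mathcal T}(Z)=\max_{t\in\mathcal T}\min_{c\in\mathbb R^K}(t-Zc)^\top\Sigma(t-Zc).$$
We assume no relation between $\Omega$ and $\mathcal T$.

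**Definition 3.1.** The regularizer $\Omega$ is *harmless* for $\mathcal T$ if $\Gamma_{\mathcal T}(Z_\lambda)\le\Gamma_{\mathcal T}(Z_0)$ for all $\Sigma\succ0$, all $Z_0$ and all $\lambda>0$ for which $Z_\lambda$ has rank $K$.

The rank condition excludes the obvious way to do harm, which is to discard features.

**Theorem 3.2.** *Let $n\ge3$ and $1\le K<n$. Then $\Omega$ is harmless for $\mathcal T$ if and only if there is a matrix $L\succ0$ such that:*

1. *$\mathcal T$ is the ellipsoid $\{t:t^\top Lt\le1\}$;*
2. *$\Omega(Z)$ depends only on the Gram matrix $Z^\top LZ$;*
3. *$\Omega(ZA)\le\Omega(Z)$ for every $Z$ and every symmetric $A$ with $0\preceq A\preceq I$.*

**Interpretation:** The quadratic structure of Section 2 is forced, even for a single source task. The Frobenius, spectral and nuclear norms are harmless for the Euclidean ball. The nuclear norm is the penalty induced by weight decay on two linear layers. The lasso and the row-wise group lasso violate condition 2, so they are harmless for *no* target family.

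**Data augmentation.** An augmentation with $\mathbb E[x_\star\mid x]=x$ adds exactly $\mathrm{tr}(Z^\top LZ)$ to the mean squared error, where $L=\mathrm{Cov}(x_\star-x)$. This includes the unbiased affine augmentations singled out by Xu et al. When $L\succ0$, the added penalty is harmless for the ellipsoid of $L$. By Theorem 2.4, the target loss is then monotone in the scale of the noise.

**Adversarial training.** Following Roth et al. (2020) and Xu et al., we model adversarial training as a penalty on the largest change in output that an attack can cause.

**Corollary 3.3.** *Let $n\ge3$ and $1\le K<n$. Let the threat set $\Delta$ be an origin-symmetric convex body, and let $s\ge1$. The penalty $\Omega(Z)=\max_{\delta\in\Delta}|Z^\top\delta|^s$ is harmless for some target family if and only if $\Delta$ is an ellipsoid.*

In this setting, full-rank $\ell_2$-robust models always transfer at least as well as unregularized ones to the family of $\ell_2$-robust targets. For any other $\ell_p$ attack and any target family, there is a source domain on which the robust model transfers strictly worse without losing rank.

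## 4 Conclusions

Quadratic regularization improves absolute transferability, and among convex regularizers of a linear layer, only functions of a quadratic Gram matrix can be relied on not to hurt it. This confirms the proposal of Xu et al. for one exactly specified class of regularizers and refutes it as a universal statement for the rest.

The results have limits. They compare with collapsed label features and concern families of targets. The characterization is for the squared loss, and it treats adversarial training in penalty form rather than as a min-max loss. Weight decay on the inner layers of a nonlinear network is not covered.

# Appendix

## A Proofs

### Proof of Proposition 2.2

The penalty is the largest squared row norm of $Z$. The coefficient matrix of the labels has rows $e_1,\dots,e_K$ and one further row $\mathbf 1/K$, of norm $K^{-1/2}$. Given a bound $c$ on the row norms, the best choice clips each of these rows to norm at most $c$. It remains to minimize the convex function
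$$K(1-c)_+^2+(K^{-1/2}-c)_+^2+\lambda c^2.$$
Its derivative vanishes at $c=1/m\ge K^{-1/2}$, so the outputs are $x_j/m+x_0/K$.

Their span is the hyperplane with normal $u=(-1,m/K,\dots,m/K)$. Hence $\Gamma_{\mathcal T}(V)=\|u\|_1^2/|u|^2$, which is the stated formula. Its derivative in $m$ has the sign of $1-m/K>0$. The endpoint values are $4K/(K+1)$ and $(1+\sqrt K)^2/2$. ∎

The following lemma underlies both Theorem 2.3 and the sufficiency in Theorem 3.2.

**Lemma A.1.** *Let $F\subset\mathcal H$ be finite-dimensional, let $p$ be a $K$-tuple of square-integrable functions, and let $V=F+\mathrm{span}(p)$. Suppose that:*

*(a) $\langle y-p,u\rangle=0$ whenever $u\in\mathcal H$ is $\mathcal E$-orthogonal to $F$;*

*(b) $\mathrm{Cov}(p)\preceq\theta\,\mathrm{Cov}(y)$ for some $\theta\in(0,1]$.*

*Let $\Pi$ be the $\mathcal E$-orthogonal projection onto the complement of $F$. Then (2) holds with $t'=\Pi t$. Moreover, $\Gamma(V)\le\Gamma(V_0)$ and $\bar\Gamma(V)\le\bar\Gamma(V_0)$.*

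*Proof.* Let $P_V$ be the $L^2$ projection onto $V$. For every $c\in\mathbb R^K$, conditions (a) and (b) give
$$\langle c^\top y,t'\rangle=\langle c^\top p,t'\rangle\le\|c^\top p\|\,\|P_Vt'\|\le\sqrt\theta\,\|c^\top y\|\,\|P_Vt'\|.$$
Choosing $c^\top y=P_0t'$ yields $\|P_0t'\|^2\le\theta\|P_Vt'\|^2$. Since $t-t'\in V$,
$$\ell(t;V)=\|t'\|^2-\|P_Vt'\|^2\le\|t'\|^2-\theta^{-1}\|P_0t'\|^2.\tag{4}$$
This is (2).

In particular, $\ell(t;V)\le\ell(\Pi t;V_0)$. The bound on $\Gamma$ follows because $\Pi$ is a contraction of $\mathcal H$. Finally, $\ell(\cdot\,;V_0)$ is the quadratic form of a positive operator $Q$ on $\mathcal H$, so $\bar\Gamma(V)\le\mathrm{tr}(\Pi Q\Pi)\le\mathrm{tr}\,Q=\bar\Gamma(V_0)$. ∎

### Proof of Theorem 2.3

Put $e=y-p$. For both losses, the gradient with respect to $Wf+b$ is $-e$. Stationarity in $b$ gives $\mathbb Ee=0$. Stationarity in $f$ then gives
$$W^\top\langle e,u\rangle=\lambda\,\mathcal E(f,u)\qquad\text{for all }u\in\mathcal H.\tag{5}$$
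If $\mathcal E(f,u)=0$, nondegeneracy implies $\langle e,u\rangle=0$. For cross-entropy, this uses that the coordinates of $e$ sum to zero. Thus condition (a) holds with $F=\mathrm{span}(f)$. It remains to show that $\mathrm{Cov}(p)\preceq\mathrm{Cov}(y)$.

*Cross-entropy.* By Jensen's inequality and $\mathbb Ep=\mathbb Ey$,
$$\mathbb E(c^\top p)^2\le\sum_jc_j^2\,\mathbb Ep_j=\sum_jc_j^2\,\mathbb Ey_j=\mathbb E(c^\top y)^2.$$
The means of $c^\top p$ and $c^\top y$ agree, so their variances are ordered in the same way.

*Squared loss.* For a trained head, stationarity in $W$ gives
$$\mathrm{Cov}(e,f)=\mu W,\tag{6}$$
and so $\langle c^\top e,c^\top p\rangle=\mu|W^\top c|^2\ge0$. For an orthogonal head, multiplying (5) by $W$ gives $\langle e,u\rangle=\lambda\mathcal E(Wf,u)$, and so $\langle c^\top e,c^\top p\rangle=\lambda\mathcal E(c^\top Wf)\ge0$. In both cases,
$$\|c^\top y\|^2\ge\|c^\top p\|^2+\|c^\top e\|^2.\tag{7}$$
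Lemma A.1 completes the proof. ∎

### Proof of Theorem 2.4

Let $\iota:\mathcal H\to L^2$ be the natural map and let $C=\iota\iota^*$, a bounded positive operator. We may assume $C\ne0$.

Since $WW^\top=I$, we have $\mathcal E(f)\ge\mathcal E(Wf)$, with equality exactly when $f=W^\top Wf$. The minimizer therefore has $f=W^\top Wf$, and $Wf$ is the ridge solution $C(C+\lambda)^{-1}y$. For $0\le\lambda<\lambda'$, it follows that
$$V_{\lambda'}=\psi(C)V_\lambda,\qquad\psi(s)=\frac{s+\lambda}{s+\lambda'}.$$
The function $\psi$ is increasing, and it is positive for $s>0$.

*Monotonicity.* The quantities $\Gamma(V)$ and $\bar\Gamma(V)$ are the squared operator norm and the squared Hilbert–Schmidt norm of $(I-P_V)\iota$. Equivalently, they are the norm and the trace of the compression of $C$ to $V^\perp$. By the min-max principle, $\Gamma=\Gamma_1$ and $\bar\Gamma=\sum_j\Gamma_j$, where
$$\Gamma_j(V)=\sup_{U\subset V^\perp,\ \dim U=j}\ \min_{0\ne u\in U}\frac{\langle u,Cu\rangle}{\|u\|^2}$$
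and an empty supremum is zero.

Take a subspace $U\subset V_{\lambda'}^\perp$ on which this minimum is positive. Then $\psi(C)$ is injective on $U$, and it maps $U$ into $V_\lambda^\perp$ because it is self-adjoint. Let $\nu$ be the spectral measure of $C$ for a unit vector $u\in U$. Since $s$ and $\psi(s)^2$ both increase, Chebyshev's association inequality gives
$$\int s\,\psi(s)^2\,d\nu\ge\int s\,d\nu\int\psi(s)^2\,d\nu.$$
The Rayleigh quotient of $\psi(C)u$ is therefore at least that of $u$. Hence $\Gamma_j(V_\lambda)\ge\Gamma_j(V_{\lambda'})$ for every $j$.

*The limit.* The subspace $\mathcal N=\{t\in\mathcal H:P_0t=0\}$ is closed and has finite codimension, and $P_0$ is injective on its $\mathcal E$-orthogonal complement. Decomposing $t$ along these two subspaces gives a constant $c_1$ such that
$$\|t\|\le r+c_1\|P_0t\|\qquad\text{whenever }\mathcal E(t)\le1.$$
We may take $\theta=\big(\|C\|/(\|C\|+\lambda)\big)^2$ in (4). Once $c_1^2\theta<1$,
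$$\Gamma(V_\lambda)\le\max_{s\ge0}\big[(r+c_1s)^2-s^2/\theta\big]=\frac{r^2}{1-c_1^2\theta}.$$
The right side tends to $r^2$ as $\lambda\to\infty$. ∎

### Proof of Theorem 2.5

Equations (5)–(7) hold without nondegeneracy. Applying (5) to $u=q^\top f$ and using (6) gives
$$\lambda\,\mathcal E(q^\top f)=\mu|Wq|^2\qquad\text{for all }q\in\mathbb R^k.\tag{8}$$
Fix $t\in\mathcal H$.

*Step 1: the source residual is nearly uncorrelated with $t$.* Since $k>K$, there is a unit vector $q$ with $Wq=0$. By (8), $q^\top f=0$. Replace $f$ by $f+sqt$ and $W$ by $W+scq^\top$. The prediction changes by $s^2ct$, and the objective changes by
$$s^2\Big(-c^\top\langle e,t\rangle+\frac\lambda2\mathcal E(t)+\frac\mu2|c|^2\Big)+O(s^4).$$
Local minimality with $c=\langle e,t\rangle/\mu$ gives $|\langle e,t\rangle|^2\le\lambda\mu\,\mathcal E(t)$.

*Step 2: the target residual is nearly uncorrelated with the labels.* Let $w$ minimize $\|t-w^\top f\|^2+\mu|w|^2$, and put $v=t-w^\top f$. Then $\langle f,v\rangle=\mu w$. By (6),
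$$\langle y,v\rangle=\langle e,v\rangle+\mu Ww=\langle e,v\rangle+\langle e,w^\top f\rangle=\langle e,t\rangle.$$

*Step 3: the target residual has a bounded penalty.* Write $v=t'+g^\top f$ with $g\in\mathbb R^k$, where $t'$ is the projection of $t$ defined in Theorem 2.3. By (7), $\mathrm{Cov}(e)\preceq I$, so $|\langle e,v\rangle|\le\|v\|$. Equations (5) and (8) now give
$$\mathcal E(g^\top f)=\mathcal E(g^\top f,v)=\frac{(Wg)^\top\langle e,v\rangle}{\lambda}\le\sqrt{\frac{\mathcal E(g^\top f)}{\lambda\mu}}\;\|v\|.$$
Hence $\mathcal E(v)=\mathcal E(t')+\mathcal E(g^\top f)\le\mathcal E(t)+\|v\|^2/(\lambda\mu)$.

*Step 4: conclusion.* Let $D=\kappa|\langle y,v\rangle|^2+\rho^2\mathcal E(v)$. By (3), both $\|v\|^2$ and $\|v\|_T^2$ are at most $D$. Steps 1–3 yield
$$D\le(\kappa\lambda\mu+\rho^2)\,\mathcal E(t)+\frac{\rho^2}{\lambda\mu}D.$$
The last coefficient is at most $1/2$, which proves the claim. ∎

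### Proof of Theorem 3.2

Both sides of the equivalence are preserved by invertible linear changes of coordinates in $\mathbb R^n$. The function $\Omega$ is finite and convex, so it is locally Lipschitz and has subgradients everywhere. The optimality condition for training is
$$Z=Z_\lambda\iff Z_0=Z+\lambda\Sigma^{-1}\Xi\ \text{ for some }\Xi\in\partial\Omega(Z).\tag{9}$$

**Sufficiency.** Choose coordinates with $L=I$. Suppose that $Z=Z_\lambda$ has rank $K$, take $\Xi$ from (9), and put $G=Z^\top Z\succ0$. We verify Lemma A.1 with $\mathcal E(z^\top x)=|z|^2$, $p=Z^\top x$ and $F=\mathrm{span}(p)$.

Let $Z^\top u=0$ and $c\in\mathbb R^K$. The matrix $Z+suc^\top$ has the same Gram matrix as
$$ZG^{-1/2}\big(G+s^2|u|^2cc^\top\big)^{1/2}=Z+O(s^2).$$
By condition 2, $\Omega(Z+suc^\top)=\Omega(Z)+O(s^2)$. The subgradient inequality for both signs of $s$ forces $u^\top\Xi c=0$. Thus $\langle y-p,u^\top x\rangle=\lambda\Xi^\top u=0$, which is (a).

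For $|c|\le1$, condition 3 and the subgradient inequality give
$$\Omega(Z)\ge\Omega\big(Z(I-cc^\top)\big)\ge\Omega(Z)-c^\top\Xi^\top Zc.$$
Hence $\langle c^\top(y-p),c^\top p\rangle=\lambda c^\top\Xi^\top Zc\ge0$. As in (7), this gives (b) with $\theta=1$.

**Necessity.** We use two classical theorems.

- *Alexandrov's theorem.* A convex function on $\mathbb R^n$ has a second-order Taylor expansion at almost every point (Evans and Gariepy, 1992, §6.4).
- *The Blaschke–Kakutani theorem.* Let $n\ge3$. If every linear hyperplane of an $n$-dimensional real normed space is the range of a linear projection of norm one, then the unit ball is an ellipsoid (Kakutani, 1939; see James, 1947, for the hyperplane form).

Suppose that $\Omega$ is harmless, and let $h(a)=\max_{t\in\mathcal T}a^\top t$. The dual formula for the distance to a subspace gives
$$\Gamma_{\mathcal T}(Z)=\max\Big\{\frac{h(a)^2}{a^\top\Sigma^{-1}a}:\ a\ne0,\ Z^\top a=0\Big\}.\tag{10}$$

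Call $a\ne0$ *regular* if $h^2$ has a second-order expansion at $a$. Almost every $a$ is regular, and regularity is invariant under scaling. For regular $a$ normalized by $h(a)=1$, put $\phi=\nabla h(a)$. Euler's identity gives $\phi^\top a=1$. The expansion at $a$ and the quadratic growth of $h^2$ give a constant $M>0$ such that
$$h(a+v)^2\le1+2\phi^\top v+M|v|^2\qquad\text{for all }v\in\mathbb R^n.\tag{11}$$
Scaling $v$ to infinity also shows that $h(v)^2\le M|v|^2$.

*Step 1: a constraint on subgradients.* Let $a$ be regular and normalized. Let $Z$ have rank $K$ and satisfy $Z^\top a=0$, and let $\Xi\in\partial\Omega(Z)$. We claim that
$$c^\top\Xi^\top(\phi+Zc)\ge0\qquad\text{for all }c\in\mathbb R^K.\tag{12}$$

Suppose that this fails for some $c$. We construct a source domain on which $\Omega$ does harm. Put $\xi=\phi+Zc$, so that $\xi^\top a=1$ and $q:=c^\top\Xi^\top\xi<0$. Define
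$$B=I-a\xi^\top,\qquad N=M+1,\qquad\Sigma^{-1}=\xi\xi^\top+NB^\top B,\qquad Z_0=Z+\lambda\Sigma^{-1}\Xi.$$
Every vector can be written uniquely as $a'=sa+v$ with $\xi^\top v=0$. Then $Ba'=v$, so
$$\Sigma^{-1}a'=s\xi+NB^\top v,\qquad a'^\top\Sigma^{-1}a'=s^2+N|v|^2.$$
In particular, $\Sigma\succ0$. By (9), $Z_\lambda=Z$. Taking the vector $a$ in (10) gives $\Gamma_{\mathcal T}(Z)\ge1$.

Now let $a'=sa+v$ be nonzero with $Z_0^\top a'=0$. If $s=0$, its ratio in (10) is at most $M/N<1$. Otherwise, rescale so that $s=1$. The constraint $Z_0^\top a'=0$ then reads
$$Z^\top v=-\lambda\Xi^\top(\xi+NB^\top v).$$
Since $\phi=\xi-Zc$ and $\xi^\top v=0$,
$$\phi^\top v=-c^\top Z^\top v=\lambda q+\lambda N(B\Xi c)^\top v.$$
Substituting in (11) gives
$$h(a')^2-a'^\top\Sigma^{-1}a'\le2\lambda q+2\lambda N|B\Xi c|\,|v|-|v|^2\le2\lambda q+\lambda^2N^2|B\Xi c|^2.$$
The right side does not depend on $a'$ and is negative for small $\lambda>0$. The maximum in (10) is attained, so $\Gamma_{\mathcal T}(Z_0)<1\le\Gamma_{\mathcal T}(Z_\lambda)$. This contradicts harmlessness and proves (12).

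The left side of (12) is a linear form plus a quadratic form in $c$. Since it is nonnegative everywhere,
$$\Xi^\top\phi=0\qquad\text{and}\qquad c^\top\Xi^\top Zc\ge0\ \text{ for all }c.\tag{13}$$

*Step 2: certain projections do not increase $\Omega$.* For regular normalized $a$, let $\Pi_a=I-\phi a^\top$. This is a projection onto the hyperplane $a^\perp$. Suppose that $\Pi_aZ$ has rank $K$, and take $\Xi\in\partial\Omega(\Pi_aZ)$. By (13),
$$\Omega(Z)\ge\Omega(\Pi_aZ)+\mathrm{tr}(\Xi^\top\phi\,a^\top Z)=\Omega(\Pi_aZ).$$
Such matrices $Z$ are dense because $K\le n-1$. By continuity,
$$\Omega(\Pi_aZ)\le\Omega(Z)\qquad\text{for all }Z.\tag{14}$$

*Step 3: condition 1.* Let $e_1$ be the first basis vector of $\mathbb R^K$. The set
$$\mathcal B=\big\{z:\ \max\{\Omega(ze_1^\top),\Omega(-ze_1^\top)\}\le\Omega(0)+1\big\}$$
is an origin-symmetric convex body, and hence the unit ball of a norm. By (14), each $\Pi_a$ has norm one in this norm.

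Every hyperplane is a limit of hyperplanes $a^\perp$ with $a$ regular. A subsequence of the corresponding projections converges to a norm-one projection onto the limiting hyperplane. By the Blaschke–Kakutani theorem, $\mathcal B$ is an ellipsoid.

Choose coordinates in which $\mathcal B$ is a Euclidean ball. Norm-one projections are then orthogonal, so $\nabla h(a)$ is parallel to $a$ almost everywhere. By Euler's identity, $\nabla h(a)=h(a)a/|a|^2$ at these points. The locally Lipschitz function $h(a)/|a|$ therefore has zero gradient almost everywhere on the connected set $\mathbb R^n\setminus\{0\}$, so it is constant.

Thus $\mathcal T$ is a Euclidean ball, which we rescale to have radius one. This is condition 1 with $L=I$. Every $a\ne0$ is now regular, and (14) holds for every orthogonal projection onto a hyperplane.

*Step 4: condition 2.* Fix $Z$ and a hyperplane reflection $S$. Choose a unit vector $a$ with $Z^\top a=0$, and let $S_a$ be the reflection with normal $a$. Then $SZ=UZ$, where $U=SS_a$ is a rotation through some angle $\alpha$ of a plane containing $a$.

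Let $b$ be a unit vector in that plane orthogonal to $a$. For $j=1,\dots,J$, let $a_j$ be $a$ rotated through the angle $j\alpha/J$. The product $\Pi_{a_J}\cdots\Pi_{a_1}$ fixes the orthogonal complement of the plane and sends $b$ to $\cos^J(\alpha/J)\,Ub$. As $J\to\infty$, it therefore converges to $U$ on $a^\perp$, which contains the columns of $Z$.

Repeated use of (14) gives $\Omega(SZ)\le\Omega(Z)$, and equality follows because $S^2=I$. Reflections generate the orthogonal group, and two matrices with the same Gram matrix differ by an orthogonal transformation. This proves condition 2.

*Step 5: condition 3.* Let $Z$ have rank $K$, let $0\prec A\preceq I$, and take $\Xi\in\partial\Omega(ZA)$. Some nonzero vector is orthogonal to the columns of $ZA$, so (13) applies to $ZA$. Since $A^{-1}-I$ is a sum of matrices of the form $cc^\top$,
$$\Omega(Z)\ge\Omega(ZA)+\mathrm{tr}\big(\Xi^\top ZA\,(A^{-1}-I)\big)\ge\Omega(ZA).$$
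Continuity extends this to all $Z$ and all $0\preceq A\preceq I$. ∎

### Proof of Corollary 3.3

The penalty is convex and has bounded sublevel sets. If $\Delta=\{\delta:\delta^\top L^{-1}\delta\le1\}$, then $\Omega(Z)=\|L^{1/2}Z\|_{\mathrm{op}}^s$. This satisfies conditions 2 and 3, so it is harmless for $\{t:t^\top Lt\le1\}$.

Conversely, suppose that $\Omega$ is harmless for some family. Condition 2, applied to $Z=ze_1^\top$, shows that the support function $\max_{\delta\in\Delta}z^\top\delta$ depends only on $z^\top Lz$. By homogeneity, it is a positive multiple of $\sqrt{z^\top Lz}$. Hence $\Delta$ is an ellipsoid. ∎
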